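\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Capacity Region of the Linear Shift Deterministic Y-Channel with Linear Data and Demands and Three Classes of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear shift deterministic Y-channel when each user holds an arbitrary linear function of a uniformly distributed data vector and demands another one. The capacity region is determined for three users, over any finite field and for arbitrary, not necessarily reciprocal, gains. More generally, it is determined for any number $K$ of users that fall into at most three classes, where own data and demand together span the same space for all users of a class. The region is described by a linear program with $14K$ auxiliary variables. Non-adaptive linear codes achieve it with zero error, and outside it the success probability of every code decays exponentially. The capacity theorem of Chaaban and Sezgin is the case of three users with independent private messages and reciprocal gains. Unlike in that case, bounds that involve uplink and downlink gains jointly are needed.
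\end{abstract}

\section{Introduction}
In a multi-way network every terminal is both a source and a destination. The study of such networks goes back to Shannon's two-way channel \cite{Shannon}. If the terminals can reach each other only through a relay, one obtains the multi-way relay channel \cite{GYGP}. Its version with three users and a private message for each ordered pair of users is called the Y-channel \cite{LLC}.

The deterministic model of \cite{ADT} has led to exact results for several of these networks. Cut-set bounds are tight for one pair of users \cite{AST} and for several pairs \cite{AKSH}. For the reciprocal Y-channel, Chaaban and Sezgin \cite{CS} found the capacity region by adding genie-aided bounds, and they later used it to approximate the Gaussian region \cite{CS2}. Zewail et al.\ treated three users with non-reciprocal gains and private messages to and from the relay \cite{Z3}, as well as four users \cite{Z4,Z5}. In these works the messages are independent, each is known to one node, and each is wanted uncoded. Messages shared by pairs of users are considered in \cite{OJK} for a finite-field multi-way relay channel.

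Arbitrary linear data and demands have been studied for a simpler network, in which a server knows all the data and has one broadcast link that all users hear equally well. Sun and Jafar \cite{SJ} solved this linear computation broadcast problem for two users, and Yao and Jafar \cite{YJ} for three. Together with \cite{CS}, the latter is the closest earlier work. From it we take the relevant intersections of three subspaces, the use of submodularity on these intersections, and the idea of sending generic forms chosen from them.

In this paper, we determine the capacity region of the three-user linear shift deterministic Y-channel for arbitrary linear data, linear demands, and gains. The result holds for any number of users, provided that at most three different spaces occur as the span of a user's own data and demand. It contains the settings of both \cite{CS} and \cite{YJ}, and comes with an exponential strong converse. The new difficulty is that the relay has no data of its own, and that the users reach and hear different numbers of its levels. A code that is best for one user or one hop need not be best for another. We show that any code, possibly non-linear and adaptive, can be matched by one linear code at all downlink gains and all uplink gains simultaneously. The region is obtained as a projection of an explicit polyhedron. We also extend it to several independent clusters of users and to private relay messages, which covers the full-duplex network of \cite{AKSH} and the network of \cite{Z3}. Four users that all exchange private messages form four classes and are not covered.

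Section \ref{Model} sets up the model. The converse is proved in Section \ref{UpperBounds} and the matching scheme is constructed in Section \ref{Achievability}. Section \ref{Cases} contains special cases and the extension, and Section \ref{Summary} concludes. Bold letters denote vectors and matrices, and $\langle\cdot\rangle$ denotes linear span. For subspaces $V$ and $B$ we write $\dim(V|B)=\dim(V+B)-\dim B$. Entropies are to base $q$, the size of the field. In subscripts, a set such as $\{1,2\}$ is written $12$.

\section{System Model}
\label{Model}
There are $K$ users and one relay, all full duplex, and there are no links between users. User $k$ belongs to class $\kappa(k)\in\{1,2,3\}$.

Let $\dv$ be a vector of independent uniform symbols of $\F_q$, and let $E$ be the space of linear forms in $\dv$. For a subspace $B\subseteq E$, we write $B(\dv)$ for the values of the forms in $B$. A \emph{task} consists of subspaces $A_1,\dots,A_K$ and $W_1,W_2,W_3$ of $E$ with
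\begin{align}
\label{Task}
A_k\subseteq W_{\kappa(k)},\qquad A_1+\dots+A_K=E.
\end{align}
User $k$ holds $A_k(\dv)$ and must end up knowing $W_{\kappa(k)}(\dv)$. The second condition only says that the users jointly hold the data. For $K=3$ the first condition is no restriction: take $\kappa(k)=k$ and let $W_k$ be spanned by $A_k$ and the forms that user $k$ wants. As an instance with many users, each user may want two out of three files and hold any linear combinations of the symbols of those two files.

To obtain a rate region, fix $M$ tasks with the same $\kappa$. A code of length $N$ serves $L_\mu$ independent copies of task $\mu$, for $\mu=1,\dots,M$. Their direct sum is again a task. At time $t$, the input $\vec{x}_{k,t}$ of user $k$ is any function of $A_k(\dv)$ and its past outputs $\vec{y}_k^{t-1}$. The relay input $\vec{x}_{r,t}$ is any function of $\vec{y}_r^{t-1}$. User $k$ decodes from $A_k(\dv)$ and $\vec{y}_k^N$. We denote by $P_c$ the probability that all users decode correctly.

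\begin{definition}
A tuple $\vec{R}\in\mathbb{R}_+^M$ is achievable if there are codes with $N\to\infty$, $P_c\to1$, and $\liminf L_\mu/N\geq R_\mu$ for all $\mu$. The capacity region $\mathcal{C}$ is the closure of the set of these tuples.
\end{definition}

\subsection{The linear shift deterministic channel}
User $k$ has uplink gain $m_k$ and downlink gain $n_k$, both non-negative integers. We number the users from the weakest to the strongest receiver,
\begin{align}
\label{Ordering}
n_1\leq n_2\leq\dots\leq n_K,
\end{align}
and assume nothing about the order of the $m_k$. Let $\nu$ be the largest gain and $\mat{S}$ the $\nu\times\nu$ downward shift matrix. Signals lie in $\F_q^\nu$, and
\begin{align}
\vec{y}_{r,t}=\sum_{k=1}^K\mat{S}^{\nu-m_k}\vec{x}_{k,t},\qquad
\vec{y}_{k,t}=\mat{S}^{\nu-n_k}\vec{x}_{r,t}.
\end{align}
Counting uplink levels from the bottom and downlink levels from the top, user $k$ reaches relay levels $1,\dots,m_k$ and hears relay levels $1,\dots,n_k$.

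The model of \cite{CS} has $q=2$, $K=3$, $m_k=n_k$, and six tasks. Each of them consists of one bit held by one user and wanted by one other user.

\subsection{Parameters of a task}
Let $\{i,j,l\}=\{1,2,3\}$ and $J\subseteq\{1,2,3\}$. Define
\begin{align*}
Q&=(W_1\cap W_2)+(W_1\cap W_3)+(W_2\cap W_3),\\
Q_J&=Q\cap\bigcap_{j\in J}W_j,\qquad W_J=\sum_{j\in J}W_j,\\
Z_j&=W_j\cap(W_i+W_l),
\end{align*}
with $Q_\emptyset=Q$ and $W_\emptyset=0$. Thus $Q_{ij}=W_i\cap W_j$, $Q\subseteq W_i+W_j$, and $W_{123}=E$. Since $W_j+Q=W_j+Q_{il}$, the modular law gives
\begin{align}
\label{Modular}
Q_j=Q_{ij}+Q_{jl}\subseteq Z_j,\qquad W_i\cap(W_j+Q)=Q_i.
\end{align}
Let $\cS_k=\{k':m_{k'}>m_k\}$ be the set of users that are stronger than user $k$ in the uplink. Let $J_k=\kappa(\cS_k)$, and let $A_{\cS_k}$ be the sum of the spaces $A_{k'}$, $k'\in\cS_k$. For $B\subseteq W_{\kappa(k)}$ put
\begin{align*}
\delta_k(B)=\dim(W_{\kappa(k)}|A_k+B),\quad \eta_k=\dim(W_{J_k}|A_{\cS_k}).
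\end{align*}
With $j=\kappa(k)$, the region will involve only $B=0$, $B=Z_j$, and $B=Q_J$ with $j\in J$. These parameters, and $\eta_k$, add under direct sums of tasks. For a rate tuple $\vec{R}$, we let $\Delta_k(B)$ and $\Gamma_k$ be the sums of $\delta_k(B)$ and of $\eta_k$ over the $M$ tasks, with weights $R_\mu$. They are linear in $\vec{R}$, with non-negative integer coefficients.

\section{Upper bounds}
\label{UpperBounds}
Fix a code with $P_c>0$, and let all subspaces refer to the direct sum that it serves. Throughout this section, $\dv$ is uniform \emph{on the set of data vectors for which all users decode correctly}. This change of measure is a known route to strong converses \cite{GE,TW}. Decoding is now error-free, and
\begin{align}
H(\dv)=\dim E-\gamma,\qquad\gamma=\log_q(1/P_c).
\end{align}
Write $Y_k=\vec{y}_k^N$ and $Y_r=\vec{y}_r^N$. By \eqref{Ordering}, $Y_k$ is a function of $Y_{k+1}$. Also, $Y_K$ is a function of $Y_r$. Define $g_k(B)=\dim B-H(B(\dv)|Y_k)$ and
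\begin{align}
g_k(V|B)&=g_k(V+B)-g_k(B)\nonumber\\
&=\dim(V|B)-H(V(\dv)|B(\dv),Y_k).
\label{Gcond}
\end{align}

\begin{lemma}
\label{Info}
For all subspaces $V,B\subseteq E$:
\begin{itemize}
\item[a)] $g_k(V|B)$ is non-negative and non-decreasing in $k$,
\item[b)] $g_k(V|B)\geq g_k(V|V\cap B)$,
\item[c)] $g_k(W_j|B)\geq\delta_k(B)$ if $j=\kappa(k)$ and $B\subseteq W_j$.
\end{itemize}
\end{lemma}
\begin{proof}
We use \eqref{Gcond}. Given $B(\dv)$, there are at most $q^{\dim(V|B)}$ values of $V(\dv)$, and $Y_{k+1}$ determines $Y_k$. This gives a). For b), note that $\dim(V|B)=\dim(V|V\cap B)$ and that $B(\dv)$ determines $(V\cap B)(\dv)$. For c), $W_j(\dv)$ is a function of $(A_k(\dv),Y_k)$. Hence the entropy in \eqref{Gcond} is at most $\dim(A_k|B)$, and $\dim(W_j|B)-\dim(A_k|B)=\delta_k(B)$.
\end{proof}

\begin{lemma}
\label{Channel}
For every $k$,
\begin{align}
g_k(E)&\leq Nn_k+\gamma,\\
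\eta_k+g_K(E|W_{J_k})&\leq Nm_k+\gamma.
\end{align}
\end{lemma}
\begin{proof}
The first bound follows from $H(\dv|Y_k)\geq H(\dv)-Nn_k$. For the second, put $A=A_{\cS_k}$ and $W=W_{J_k}$. The pair $(A(\dv),\vec{y}_r^{t-1})$ determines the past outputs of all users, and hence the inputs of the users in $\cS_k$ at time $t$. The remaining users reach only levels $1,\dots,m_k$. Therefore $H(Y_r|A(\dv))\leq Nm_k$. Moreover, $(A(\dv),Y_r)$ determines $Y_K$ and, through the decoders of the users in $\cS_k$, also $W(\dv)$. Thus
\begin{align*}
H(\dv|W(\dv),Y_K)&\geq H(\dv|A(\dv),Y_r)\\
&\geq\dim E-\gamma-\dim A-Nm_k.
\end{align*}
Inserting this in \eqref{Gcond} proves the claim, since $\eta_k=\dim W-\dim A$.
\end{proof}

We retain fourteen numbers from each function $g_k$. The next definition lists the only relations among them that we need.

\begin{definition}
A \emph{profile} consists of real numbers $b_J(k)$, $c_j(k)$, $u_j(k)$, for $J\subseteq\{1,2,3\}$, $j\in\{1,2,3\}$, and $1\leq k\leq K$, with two properties. First, each of
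\begin{align}
\label{P1}
b_J(k),\quad b_\emptyset(k)-b_j(k),\quad c_j(k),\quad u_j(k)
\end{align}
is non-negative and non-decreasing in $k$. Second,
\begin{align}
\label{P2}
b_\emptyset(k)-b_J(k)\leq\sum_{j\in J}\big(b_\emptyset(k)-b_j(k)\big).
\end{align}
Its \emph{loads} are, with $\{i,j,l\}=\{1,2,3\}$ and the argument $k$ suppressed,
\begin{align*}
\lambda_\emptyset&=b_\emptyset+\max_{i\neq j}(c_i+c_j)+u_1+u_2+u_3,\\
\lambda_j&=b_\emptyset-b_j+\max\{c_i,c_l\}+u_i+u_l,\\
\lambda_{ij}&=u_l,\qquad\lambda_{123}=0.
\end{align*}
\end{definition}

\begin{lemma}
\label{Extract}
The numbers $b_J(k)=g_k(Q_J)$, $c_j(k)=g_k(Z_j|Q_j)$, and $u_j(k)=g_k(W_j|Z_j)$ form a profile, and $\lambda_J(k)\leq g_k(E|W_J)$ for all $J$ and $k$.
\end{lemma}
\begin{proof}
We drop $k$ from the notation. Since $b_\emptyset-b_j=g(Q|Q_j)$, the condition on \eqref{P1} follows from Lemma \ref{Info}a). For $j\notin J$, parts b) and a) of that lemma give
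\begin{align*}
b_J-b_{J\cup\{j\}}=g(Q_J|Q_J\cap Q_j)\leq g(Q_J|Q_j)\leq g(Q|Q_j).
\end{align*}
Adding the elements of a set one at a time yields \eqref{P2}.

Now consider the chain $W_j\subseteq W_j+Q\subseteq W_j+W_i\subseteq E$. By Lemma \ref{Info}b) and \eqref{Modular}, the three increments of $g$ along it satisfy
\begin{align*}
g(Q|W_j)&\geq g(Q|Q_j)=b_\emptyset-b_j,\\
g(W_i|W_j+Q)&\geq g(W_i|Q_i)=c_i+u_i,\\
g(W_l|W_j+W_i)&\geq g(W_l|Z_l)=u_l.
\end{align*}
The last line is the claim for $J=\{i,j\}$. The sum of all three, for the better choice of $i$, is the claim for $J=\{j\}$. Adding $g(W_j)=b_j+c_j+u_j$ and maximizing over $j$ gives the claim for $J=\emptyset$. The case $J=\{1,2,3\}$ is trivial.
\end{proof}

Let $\overline{\mathcal{C}}$ be the set of $\vec{R}\in\mathbb{R}_+^M$ for which some profile satisfies, for every user $k$ and with $j=\kappa(k)$,
\begin{align}
\label{D1}
\Delta_k(Z_j)&\leq u_j(k),\\
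\label{D2}
\Delta_k(Q_J)&\leq u_j(k)+c_j(k)+b_j(k)-b_J(k),\ \ \forall J\ni j,\\
\label{D3}
\Delta_k(0)&\leq u_j(k)+c_j(k)+b_j(k),
\end{align}
as well as
\begin{align}
\label{Down}
\lambda_\emptyset(k)&\leq n_k,\\
\label{Up}
\Gamma_k+\lambda_{J_k}(K)&\leq m_k.
\end{align}
After the maxima are expanded, these are finitely many linear inequalities with integer coefficients. Hence $\overline{\mathcal{C}}$ is a rational polyhedron.

Let $\epsilon(\vec{R})$ be the least $\epsilon\geq0$ for which the system becomes feasible when $\epsilon$ is added to the right sides of \eqref{Down} and \eqref{Up}. This linear program is feasible: take all $b_J$ and $c_j$ zero, and all $u_j$ equal to a large constant. Its minimum is therefore attained, and $\epsilon(\vec{R})>0$ exactly when $\vec{R}\notin\overline{\mathcal{C}}$.

\begin{theorem}
\label{OB}
For tasks satisfying \eqref{Task}, every code of length $N$ with $L_\mu\geq NR_\mu$ for all $\mu$ has
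\begin{align}
P_c\leq q^{-N\epsilon(\vec{R})}.
\end{align}
In particular, $\mathcal{C}\subseteq\overline{\mathcal{C}}$.
\end{theorem}
\begin{proof}
We may assume $P_c>0$. The task served by the code has $\delta_k(B)\geq N\Delta_k(B)$ and $\eta_k\geq N\Gamma_k$. Divide the profile of Lemma \ref{Extract} by $N$. Then \eqref{D1}--\eqref{D3} follow from Lemma \ref{Info}c) with $B=Z_j$, $Q_J$, and $0$. By Lemmas \ref{Channel} and \ref{Extract}, \eqref{Down} and \eqref{Up} hold after $\gamma/N$ is added to their right sides. Thus $\gamma\geq N\epsilon(\vec{R})$.

If $\vec{R}$ is achievable, this bound forces $\epsilon(\theta\vec{R})=0$ for all $0<\theta<1$. Since $\overline{\mathcal{C}}$ is closed, it contains $\mathcal{C}$.
\end{proof}

\section{Achievability}
\label{Achievability}
We begin with a single task at rate one, so that $\Delta_k=\delta_k$ and $\Gamma_k=\eta_k$, and with an \emph{integer} profile satisfying \eqref{D1}--\eqref{Up}. We work over a sufficiently large finite extension $\F$ of $\F_q$. Extending the scalars does not change the dimensions of sums and intersections. The return to $\F_q$ and to general rates is made at the end of the section.

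We construct subspaces $V_1\subseteq\dots\subseteq V_K$ of $E$. The relay will compute $V_K(\dv)$, and user $k$ will hear $V_k(\dv)$. Three kinds of forms are used.
\begin{itemize}
\item[A)] \textbf{Shared:} forms in $Q$, counted by the $b_J$. For private messages, the sum of the symbols that two users exchange is of this kind.
\item[B)] \textbf{Cyclic:} triples in $W_1\times W_2\times W_3$ with sum zero, counted by the $c_j$. As in the cyclic strategy of \cite{CS}, two levels carry all three forms.
\item[C)] \textbf{Individual:} forms chosen in one $W_j$ without regard to the other classes, counted by the $u_j$.
\end{itemize}
We first state what the channel can carry, and then build the subspaces.

\subsection{Assignment of relay levels}
\begin{lemma}
\label{Levels}
a) If $V\subseteq E$ satisfies $\dim(V|A_{\cS_k})\leq m_k$ for all $k$, then the relay can obtain $V(\dv)$ in one use of the uplink.

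b) If $V_1\subseteq\dots\subseteq V_K$, $\dim V_k\leq n_k$ for all $k$, and the relay knows $V_K(\dv)$, then one use of the downlink delivers $V_k(\dv)$ to user $k$ for all $k$.
\end{lemma}
\begin{proof}
For $\ell\geq1$, let $B_\ell$ be the sum of the $A_k$ with $m_k\geq\ell$. We claim that $\dim(V|B_\ell)\leq\ell-1$. If all users reach level $\ell$, then $B_\ell=E$ and the claim is trivial. Otherwise, choose $k$ with the largest $m_k$ below $\ell$. Then $B_\ell=A_{\cS_k}$, and the claim follows from the hypothesis.

With $v=\dim V$, we get $\dim(V\cap B_\ell)\geq v-\ell+1$. Hence we can pick linearly independent forms $f_\ell\in V\cap B_\ell$ in the order $\ell=v,v-1,\dots,1$. Write $f_\ell$ as a sum of forms $f_{\ell k}\in A_k$ over the users with $m_k\geq\ell$. Each of these users sends $f_{\ell k}(\dv)$ to level $\ell$. The relay receives $f_1(\dv),\dots,f_v(\dv)$, which proves a).

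For b), choose a basis of $V_K$ whose first $\dim V_k$ members span $V_k$ for every $k$. The relay sends the value of the $\ell$th member on level $\ell$.
\end{proof}

\subsection{Shared forms}
The numbers $b_J(k)$ must be realized for all $k$ by one nested family. We do this in an auxiliary space, which is afterwards mapped into $Q$.

\begin{lemma}
\label{Flags}
If $\F$ is large enough, there are $\F$-spaces $U_1\subseteq\dots\subseteq U_K=U$ and subspaces $T_1,T_2,T_3\subseteq U$ such that, with $T_J=\bigcap_{j\in J}T_j$,
\begin{gather*}
\dim U_k=b_\emptyset(k),\qquad\dim(U_k\cap T_j)=b_j(k),\\
\dim(U_k\cap T_J)\leq b_J(k)\quad\text{for all }J\neq\emptyset.
\end{gather*}
\end{lemma}
\begin{proof}
Put $h(k)=b_\emptyset(k)$ and $r_j(k)=h(k)-b_j(k)$, with $h(0)=r_j(0)=0$. These sequences are non-decreasing. Let $U=\F^{h(K)}$, and let $U_k$ be spanned by the first $h(k)$ unit vectors.

We take $T_j$ to be the kernel of an $r_j(K)\times h(K)$ staircase matrix $\mat{G}_j$. Say that column $a$ has stage $k$ if $h(k-1)<a\leq h(k)$, and that row $a$ of $\mat{G}_j$ has stage $k$ if $r_j(k-1)<a\leq r_j(k)$. An entry is zero if its row has a larger stage than its column. For the moment, all other entries of the three matrices are distinct indeterminates.

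Stack the matrices $\mat{G}_j$, $j\in J$, and keep the first $h(k)$ columns. The kernel of the resulting matrix $\mat{G}_{J,k}$ represents $U_k\cap T_J$. Distinct indeterminates cannot cancel in a minor. So the rank of $\mat{G}_{J,k}$ is the size of a largest matching of columns to rows through non-zero entries. By the defect form of Hall's theorem, its nullity is the maximum, over sets $\mathcal{X}$ of columns, of $|\mathcal{X}|$ minus the number of rows that are non-zero on $\mathcal{X}$.

A set of columns with largest stage $k'$ has at most $h(k')$ members and meets exactly $\sum_{j\in J}r_j(k')$ rows. The first $h(k')$ columns meet at most that many rows. The nullity is therefore
\begin{align}
\label{Nullity}
\max_{0\leq k'\leq k}\Big(h(k')-\sum_{j\in J}r_j(k')\Big).
\end{align}
By \eqref{P2}, and since $b_J$ is non-negative and non-decreasing, \eqref{Nullity} is at most $b_J(k)$. For $J=\{j\}$ it equals $b_j(k)$.

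Finally, choose a non-zero minor of largest size in each $\mat{G}_{J,k}$. Over a large field, the indeterminates can be given values at which none of these minors vanishes. This preserves all the nullities.
\end{proof}

Now choose linear maps $\phi_0:U\to Q_{123}$ and, for $\{i,j,l\}=\{1,2,3\}$,
\begin{align}
\label{Phi}
\phi_j:U\to Q_{il}\quad\text{with}\quad\phi_j(T_j)=0.
\end{align}
Put $\phi=\phi_0+\phi_1+\phi_2+\phi_3$. Then $\phi(U)\subseteq Q$ and $\phi(T_j)\subseteq W_j$. The shared forms heard by user $k$ are those in $\phi(U_k)$.

\subsection{Cyclic and individual forms}
For $1\leq a\leq\max_jc_j(K)$, choose $w_j^a\in W_j$ with
\begin{align}
\label{Triples}
w_1^a+w_2^a+w_3^a=0.
\end{align}
For $1\leq a\leq u_j(K)$, choose $v_j^a\in W_j$. Define
\begin{align}
V_k=\phi(U_k)&+\sum_{j=1}^3\langle w_j^a:a\leq c_j(k)\rangle\nonumber\\
&+\sum_{j=1}^3\langle v_j^a:a\leq u_j(k)\rangle.
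\label{Vk}
\end{align}
These spaces are nested. Whatever the choices,
\begin{align}
\label{Load}
\dim(V_k|W_J)\leq\lambda_J(k)\quad\text{for all }J\text{ and }k.
\end{align}
To see this, we bound the three parts of \eqref{Vk} separately.

The shared part has dimension at most $b_\emptyset$. Modulo $W_j$ its dimension is at most $b_\emptyset-b_j$, because $\phi(U_k\cap T_j)\subseteq W_j$. Modulo $W_i+W_j$ it vanishes, because $Q\subseteq W_i+W_j$.

In the cyclic part, the forms of a class with the smallest $c_j$ are redundant by \eqref{Triples}. So its dimension is at most $\max_{i\neq j}(c_i+c_j)$. Modulo $W_j$ we have $w_j^a\equiv0$ and $w_i^a\equiv-w_l^a$, which leaves at most $\max\{c_i,c_l\}$ dimensions. Modulo $W_i+W_j$ all three forms vanish.

The individual part has dimension at most $\sum_{j\notin J}u_j$ modulo $W_J$. Adding the three bounds gives \eqref{Load}.

\subsection{Decoding}
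We use Rado's theorem on independent transversals, in its defect form \cite{Rado,Perfect}. Let $A,B_1,\dots,B_s$ be subspaces of a finite-dimensional space $W$. There are vectors $f_a\in B_a$ with $A+\langle f_1,\dots,f_s\rangle=W$ if and only if
\begin{align}
\label{RadoCond}
s-|\mathcal{I}|\geq\dim\Big(W\,\Big|\,A+\sum_{a\in\mathcal{I}}B_a\Big)
\end{align}
for every $\mathcal{I}\subseteq\{1,\dots,s\}$.

\begin{lemma}
\label{Decode}
Let an integer profile satisfy \eqref{D1}--\eqref{D3}. Over a large enough field, the maps $\phi_0,\dots,\phi_3$ and the forms $w_j^a$, $v_j^a$ can be chosen so that $W_{\kappa(k)}\subseteq A_k+V_k$ for all $k$.
\end{lemma}
\begin{proof}
We first serve one user $k$, say with $\kappa(k)=1$. Put $X=U_k\cap T_1$. Take a basis $\cB_{123}$ of $X\cap T_2\cap T_3$. Extend it by $\cB_{12}$ to a basis of $X\cap T_2$, and by $\cB_{13}$ to a basis of $X\cap T_3$. The union of these three sets is a basis of $(X\cap T_2)+(X\cap T_3)$. Extend it by $\cB_1$ to a basis $\cB$ of $X$.

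The vectors of $\cB_{12}\cup\cB_1$ are independent modulo $T_3$. So \eqref{Phi} allows $\phi_3$ to take arbitrary values in $Q_{12}$ on them. Likewise, $\phi_2$ can take arbitrary values in $Q_{13}$ on $\cB_{13}\cup\cB_1$, and $\phi_0$ can take arbitrary values in $Q_{123}$ on $\cB$. Since $Q_1=Q_{12}+Q_{13}$, the values $\phi(\vec{e})\in Q_J$ for $\vec{e}\in\cB_J$ can all be prescribed independently. Moreover, every form in $Z_1$ is the first member of a triple \eqref{Triples}.

Thus $V_k\cap W_1$ contains $s=b_1(k)+c_1(k)+u_1(k)$ forms which we can choose independently, each from its own subspace:
\begin{itemize}
\item $\phi(\vec{e})$ from $Q_J$, for $\vec{e}\in\cB_J$,
\item $w_1^a$ from $Z_1$, for $a\leq c_1(k)$,
\item $v_1^a$ from $W_1$, for $a\leq u_1(k)$.
\end{itemize}
We verify \eqref{RadoCond} for these subspaces, with $W=W_1$ and $A=A_k$.

If $\mathcal{I}$ is empty, \eqref{RadoCond} is \eqref{D3}. If $\mathcal{I}$ contains an individual form, the right side is zero. If it contains a cyclic form but no individual form, then the right side is $\delta_k(Z_1)$ and the left side is at least $u_1(k)$, so \eqref{D1} applies.

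In the remaining case, $\mathcal{I}$ is a non-empty subset of $\cB$. Let $J$ be the intersection of the sets $J'$ for which $\mathcal{I}$ meets $\cB_{J'}$. Since $Q_{123}\subseteq Q_{12},Q_{13}$ and $Q_{12}+Q_{13}=Q_1$, the subspaces indexed by $\mathcal{I}$ add up to $Q_J$. The right side is therefore $\delta_k(Q_J)$. The members of $\mathcal{I}$ are independent vectors of $U_k\cap T_J$, so $|\mathcal{I}|\leq b_J(k)$ by Lemma \ref{Flags}. Hence \eqref{RadoCond} follows from \eqref{D2}, and some choice serves user $k$.

To serve all users at once, we argue as in algebraic network coding \cite{KM}. The admissible choices of $\phi_0,\dots,\phi_3$, $w_j^a$, $v_j^a$ form a vector space $\Omega$, which is the same for all users. The $s$ forms above depend linearly on the point of $\Omega$. At one point, $\delta_k(0)$ of them are a basis of $W_{\kappa(k)}/A_k$. Their determinant in this quotient is thus a non-zero polynomial on $\Omega$. The product of these $K$ polynomials is non-zero. After enlarging $\F$ if necessary, it has a non-zero value at some point, and this point serves every user.
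\end{proof}

\begin{theorem}
\label{IB}
Suppose that a task satisfying \eqref{Task} has an integer profile satisfying \eqref{D1}--\eqref{Up} at rate one. Then, over some finite extension of $\F_q$, a linear code serves it without error by one use of the uplink followed by one use of the downlink.
\end{theorem}
\begin{proof}
Take the spaces $V_k$ of Lemma \ref{Decode}. By \eqref{Load} and \eqref{Down}, $\dim V_k\leq n_k$. Since $A_{\cS_k}\subseteq W_{J_k}$, \eqref{Load} and \eqref{Up} give
\begin{align*}
\dim(V_K|A_{\cS_k})\leq\eta_k+\dim(V_K|W_{J_k})\leq m_k.
\end{align*}
By Lemma \ref{Levels}, user $k$ obtains $V_k(\dv)$. Together with $A_k(\dv)$, this determines $W_{\kappa(k)}(\dv)$.
\end{proof}

Symbol extensions, used as in \cite{AKSH,CS}, now give the main result.

\begin{theorem}
\label{Main}
Let the field $\F_q$, the number of users $K$, and the gains $m_k,n_k$ be arbitrary. Let $M$ tasks satisfy \eqref{Task} with a common assignment of the users to three classes. Then $\mathcal{C}=\overline{\mathcal{C}}$, the set of rate tuples for which some profile satisfies \eqref{D1}--\eqref{Up}. Every point of $\mathcal{C}$ is approached by zero-error linear codes in which the users do not adapt their inputs. For $\vec{R}\notin\mathcal{C}$, codes with rates at least $\vec{R}$ have $P_c\leq q^{-N\epsilon(\vec{R})}$, where $\epsilon(\vec{R})>0$.
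\end{theorem}
\begin{proof}
The converse statements are Theorem \ref{OB}. Rational points are dense in $\overline{\mathcal{C}}$, so let $\vec{R}\in\overline{\mathcal{C}}$ be rational. Its system of inequalities has a rational solution. Choose $N_0$ such that $N_0\vec{R}$ and $N_0$ times this profile are integral. The direct sum of $N_0R_\mu$ copies of each task $\mu$ then satisfies the hypothesis of Theorem \ref{IB} for the gains $N_0m_k$, $N_0n_k$. After reordering the levels, one use of a channel with these gains is the same as $N_0$ uses of the given channel.

Let $\F_{q^e}$ be the field in Theorem \ref{IB}, and fix a basis of it over $\F_q$. The task and the channel have coefficients in $\F_q$, so they act separately on the $e$ coordinates. Hence one copy of the task over $\F_{q^e}$ is $e$ copies over $\F_q$, and the same holds for channel uses. We obtain an $\F_q$-linear code that serves $eN_0R_\mu$ copies of task $\mu$ with one uplink block and one downlink block, each of length $eN_0$.

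Repeat this code $G$ times, with the relay forwarding each block while it receives the next. This takes $G+1$ blocks and has rate $\frac{G}{G+1}\vec{R}$, which tends to $\vec{R}$.
\end{proof}

\section{Special cases and an extension}
\label{Cases}
\subsection{Private messages and computation broadcast}
Let $K=3$ and $\kappa(k)=k$, and let $R_{jk}$ be the rate of a private message from user $j$ to user $k$. For distinct $j,k,l$ we have $\Delta_j(0)=R_{kj}+R_{lj}$ and $\Delta_k(Q_{jk})=R_{lk}$. By \eqref{P2} and \eqref{D2}, $\lambda_j(k')\geq\lambda_j(k)\geq R_{lk}$ for $k'\geq k$. Also, $\lambda_\emptyset\geq b_j+c_j+u_j+\lambda_j$. Apply \eqref{Down} to user $\max\{j,k\}$, and \eqref{Up} to whichever of $k$ and $l$ has the larger uplink gain. With \eqref{D3}, this gives
\begin{align*}
R_{kj}+R_{lj}+R_{lk}&\leq\max\{n_j,n_k\},\\
R_{kj}+R_{lj}+R_{lk}&\leq\max\{m_k,m_l\}.
\end{align*}
For reciprocal gains, these are the two families of genie-aided bounds in \cite{CS}.

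To obtain the problem of \cite{YJ}, add to each of its three users a classmate who holds all of $W_j$. Take all downlink gains equal to one, and all uplink gains so large that the relay can learn the whole data. The relay then plays the role of the server.

\subsection{The two hops cannot be bounded separately}
Each of the two bounds above concerns a single hop. Such bounds do not suffice for general tasks, even with three users and reciprocal gains. Let $\dv=(d_1,\dots,d_4)$, $\kappa(k)=k$, and
\begin{align*}
A_1&=\langle d_1+d_3,d_4\rangle,& W_1&=\langle d_1,d_3,d_4\rangle,\\
A_2&=\langle d_2+d_3\rangle,& W_2&=\langle d_2,d_3\rangle,\\
A_3&=\langle d_1,d_2\rangle,& W_3&=\langle d_1,d_2,d_4\rangle.
\end{align*}
Take $m_1=m_2=m$, $n_1=n_2=n$, and $m_3=n_3=9$, where $m,n\geq1$ and $m+n\leq9$. The capacity of this task is
\begin{align}
\label{Ex}
\min\{m,\ n,\ (m+n)/3\}.
\end{align}
For the converse, note that $Q_{123}=0$, $J_1=\{3\}$, and $\Gamma_1=\Delta_1(0)=\Delta_2(Q_{123})=R$. So $R\leq m$ by \eqref{Up}, and $R\leq n$ by \eqref{D3} and \eqref{Down}. Next, \eqref{P2} gives $2b_\emptyset-b_3\geq b_1+b_2-b_{123}$. With all quantities taken at $k=2$, and using monotonicity in $k$,
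\begin{align*}
n+(m-R)&\geq\lambda_\emptyset+\lambda_3\\
&\geq(b_1+c_1+u_1)+(b_2+c_2+u_2-b_{123})\\
&\geq2R.
\end{align*}

For achievability, consider two schemes. With $V_1=V_2=\langle d_3\rangle$ and $V_3=\langle d_3,d_4\rangle$, users 1 and 2 need two uplink levels and one downlink level. With $V_1=V_2=\langle d_1,d_2\rangle$ and $V_3=\langle d_1,d_2,d_4\rangle$, they need one uplink level and two downlink levels. In both, $\dim V_3\leq3$. Mixing the two schemes over copies of the task and applying Lemma \ref{Levels} attains \eqref{Ex}.

The reciprocal channel with $m=n=3$ has capacity $2$. Raising only $m$, or only $n$, to $6$ raises the capacity to $3$. So every valid bound that depends on the gains of one hop alone permits $R=3$ at $m=n=3$.

\subsection{Several clusters and relay messages}
Suppose that the users are partitioned into clusters. Each cluster $\alpha$ has its own three classes and its own tasks satisfying \eqref{Task}, and the data of different clusters are independent. In addition, user $k$ has a message $\vec{s}_k$ of rate $R_{kr}$ for the relay, and the relay has a message $\vec{t}_k$ of rate $R_{rk}$ for user $k$. These messages are uniform vectors over $\F_q$, independent of each other and of the data. Each node may use its own messages in encoding and decoding. We form $J_k^\alpha$ and $\Gamma_k^\alpha$ from the users of $\cS_k$ that lie in cluster $\alpha$.

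\begin{theorem}
\label{Ext}
The capacity region of this network consists of the rate tuples for which there is one profile per cluster, indexed by $k=1,\dots,K$, with the following properties. Each user satisfies \eqref{D1}--\eqref{D3} with the profile of its own cluster, and for every $k$,
\begin{align*}
\sum_\alpha\lambda^\alpha_\emptyset(k)+\sum_{k'\leq k}R_{rk'}&\leq n_k,\\
\sum_\alpha\big(\Gamma_k^\alpha+\lambda^\alpha_{J_k^\alpha}(K)\big)+\sum_{k'\notin\cS_k}R_{k'r}&\leq m_k.
\end{align*}
\end{theorem}
\begin{proof}
Write $E=\bigoplus_\alpha E^\alpha$, let $\vec{s}$ and $\vec{t}$ collect the messages, and let $|\cdot|$ denote length. For the converse, take $\omega=(\dv,\vec{s},\vec{t})$ uniform on the set where all nodes decode correctly. Then $H(\omega)=\dim E+|\vec{s}|+|\vec{t}|-\gamma$. Put $g_k(B)=\dim B-H(B(\dv)|Y_k,\vec{s})$. Lemma \ref{Info} holds with the same proof, so Lemma \ref{Extract} yields a profile for each $E^\alpha$.

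The triple $(\dv,\vec{s},Y_k)$ determines $\vec{t}_1,\dots,\vec{t}_k$. Hence
\begin{align*}
H(\omega)\leq Nn_k+|\vec{s}|+H(\dv|Y_k,\vec{s})+\sum_{k'>k}|\vec{t}_{k'}|,
\end{align*}
that is, $g_k(E)+\sum_{k'\leq k}|\vec{t}_{k'}|\leq Nn_k+\gamma$.

For the uplink, put $A=A_{\cS_k}$ and $W=\bigoplus_\alpha W^\alpha_{J_k^\alpha}$. Let $\xi$ consist of $A(\dv)$, $\vec{t}$, and the $\vec{s}_{k'}$ with $k'\in\cS_k$. As in Lemma \ref{Channel}, $H(Y_r|\xi)\leq Nm_k$. The pair $(\xi,Y_r)$ determines $Y_K$, $W(\dv)$, and, through the relay's decoder, $\vec{s}$. Thus
\begin{align*}
H(\dv|W(\dv),Y_K,\vec{s})&\geq H(\omega|\xi,Y_r)\\
&\geq H(\omega)-H(\xi)-Nm_k.
\end{align*}
Bounding $H(\xi)$ by the number of its independent symbols gives
\begin{align*}
\dim(W|A)+g_K(E|W)+\sum_{k'\notin\cS_k}|\vec{s}_{k'}|\leq Nm_k+\gamma.
\end{align*}
Finally, for $B=\bigoplus_\alpha B^\alpha$ with $B^\alpha\subseteq E^\alpha$, adding the spaces $E^\alpha$ one at a time and using Lemma \ref{Info}b) shows that $g_k(E|B)\geq\sum_\alpha g_k(E^\alpha|B^\alpha)$. The converse now follows as in Theorem \ref{OB}.

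For achievability, scale to integers as in Theorem \ref{Main}. Lemma \ref{Decode} gives nested spaces $V_k^\alpha$ that serve the users of cluster $\alpha$ and satisfy \eqref{Load}. Take them over a common extension field, and put $V_k=\bigoplus_\alpha V_k^\alpha$. Apply Lemma \ref{Levels}a) to $V_K$ enlarged by all symbols of $\vec{s}$, with $A_k$ enlarged by those of $\vec{s}_k$. Apply Lemma \ref{Levels}b) to the spaces $V_k$ enlarged by the symbols of $\vec{t}_1,\dots,\vec{t}_k$. As in Theorem \ref{IB}, the two stated inequalities imply the hypotheses of that lemma. The last two steps of the proof of Theorem \ref{Main} then apply unchanged.
\end{proof}

\section{Summary}
\label{Summary}
The capacity region of the linear shift deterministic Y-channel was found for arbitrary linear data and demands of three users, and of any number of users in three classes. Every code defines a profile, which records what each user hears about the intersections of the three spaces $W_j$. Conversely, after a symbol extension, every feasible rational profile is realized by one chain of subspaces that fits both the uplink and the downlink. Non-linear coding and adaptation therefore do not enlarge the region, although the two hops have to be designed jointly. The argument uses the structure of three subspaces, and the case of four or more classes within one cluster is not settled here.

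\end{document}
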